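# The price of knowing only the degrees in online learning with feedback graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns stochastic bandits with $K$ arms and a fixed undirected feedback graph. The algorithms UCB-NE and TS-N, analyzed by Hu, Mehta and Pan, need no advance knowledge of the graph beyond the degrees of the arms. We determine how much this restriction can cost. We compare the best worst-case regret of a learner that knows the degrees with that of a learner that knows the graph, when both are given the horizon $T$ and a lower bound $\Delta\le 1/8$ on the gaps. The largest ratio over all graphs, $T$ and $\Delta$ is $\Theta(\ln K/(\ln\ln K)^2)$. The lower bound is attained at a constant gap and a horizon below $K$, and it holds even if the learner knows the graph up to relabeling. The upper bound is attained on every non-complete graph by one algorithm that is told nothing about the edges.

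## 1 INTRODUCTION

A learner in a stochastic bandit problem chooses one of $K$ arms in each of $T$ rounds, and its regret is the expected reward it loses relative to the best arm. With a feedback graph, a pull also displays the rewards of all neighbors of the pulled arm. The regret can then be far below $K$, so learning is possible even when there is no time to try every arm.

Hu, Mehta and Pan (2019) gave problem-dependent guarantees suited to this regime. For every clique covering $\mathcal C$, their algorithm UCB-NE has regret of order

$$\sum_{C\in\mathcal C}\frac{\Delta_C^{\max}}{(\Delta_C^{\min})^2}\Big(\ln T+\ln\max_{i\in C}|N_i|\Big).$$

Here $N_i$ is the neighborhood of arm $i$, and $\Delta_C^{\max}$ and $\Delta_C^{\min}$ are the extreme positive gaps in $C$. They proved similar bounds for the Thompson Sampling algorithm TS-N. They also stressed how little these algorithms need to know. TS-N needs nothing about the graph, and UCB-NE needs only the degrees, which enter its confidence bounds.

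How far can such bounds be improved without giving the learner more information? Pulling every arm once reveals the graph, but this restores the term linear in $K$ that UCB-NE was designed to remove. We answer the question for arbitrary learners, taking as the benchmark the best learner that knows the graph. Our contributions, all for fixed undirected graphs and sufficiently large $K$, are the following.

1. We construct graphs with domination number $\gamma$ or $\gamma+1$ on which every learner that knows only the degrees has worst-case regret $\Omega(\gamma\ln K/\ln\ln K)$, once $T$ is at least of that order. A learner that knows the graph has regret $O(\gamma\ln(T/\gamma)/\Delta^2)$ at the same horizons whenever all gaps are at least $\Delta$ (Theorem 1). In particular, no degree-dependent exploration bonus is within a constant factor of optimal on all graphs.

2. We give an algorithm, Blind-Cover, that is told only $K$, $T$ and $\Delta\in[0,1/8]$. On every non-complete graph, its worst-case regret is within a factor $O(\ln K/(\ln\ln K)^2)$ of that of the best learner designed for that graph (Theorem 2).

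3. The two results match. The largest possible price of knowing only the degrees is $\Theta(\ln K/(\ln\ln K)^2)$ (Corollary 1).

Section 2 defines the information models and Section 3 reviews earlier work. Section 4 gives the construction, Section 5 gives the algorithm, and Section 6 lists open problems. Three lemmas are proved in the appendix.

## 2 STOCHASTIC BANDITS WITH A PARTLY KNOWN FEEDBACK GRAPH

The arms form the vertex set $V$ of an undirected graph $G$, with $|V|=K$. The set $N_i$ consists of $i$ and its neighbors. Rewards lie in $[0,1]$, are independent across arms, and are i.i.d. across rounds. Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\max_j\mu_j-\mu_i$.

In round $t$ the learner pulls an arm $I_t$ and sees the label and the reward of every arm in $N_{I_t}$. A pull therefore reveals one neighborhood. The regret is $\mathbb E\sum_{t\le T}\Delta_{I_t}$.

For $\Delta\in[0,1/8]$, let $\mathcal I_\Delta$ be the set of instances with a unique best arm and all other gaps at least $\Delta$. Every learner is told $K$, $T$ and $\Delta$. We distinguish three levels of further knowledge.

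- An **informed** learner knows $G$. Let $R^*(G,\Delta,T)$ be the infimum, over informed learners, of the worst regret on $\mathcal I_\Delta$.
- A **degree-informed** learner is shown $G$ but plays on an unknown isomorphic copy in which every arm has the same degree as in $G$. Before each pull it may also look up the neighborhood of one arm for free. Let $R^{\deg}(G,\Delta,T)$ be the infimum, over these learners, of the worst regret over all such copies and all instances in $\mathcal I_\Delta$.
- A **blind** learner is told nothing about the edges and has no look-ups.

The second class contains UCB-N, UCB-NE and TS-N. Because of the look-up, it also contains UCB-MaxN (Caron et al., 2012) and TS-MaxN (Tossou et al., 2017).

We assume throughout that $K\ge K_0$ for a large universal constant $K_0$. We write $a\lesssim b$ if $a\le Cb$ for a universal $C$, and $a\asymp b$ if this holds in both directions. No constant is optimized. For a vector $x$ and a set $A$, let $x(A)=\sum_{i\in A}x_i$. Put

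$$F:=\frac{\ln K}{(\ln\ln K)^2}.$$

Note that $R^*\ge 1/2$: give reward 1 to a uniformly random arm and 0 to all others, and consider the first round.

Both of our upper bounds end with the following selection step. Here $O_i$ is the number of observations of arm $i$ and $\hat\mu_i$ is their average.

**Lemma 1.** *Let $L\ge1$, $\rho>0$ and $\xi\in(0,1]$. Suppose the arms of a set $S$ have been observed through pulls chosen independently of the observed rewards, and*

$$\sum_{i\in S}e^{-\xi^2O_i}\le\rho e^{-2L}.$$

*There is a procedure $\mathrm{Select}(S,\xi,\rho,L)$ that does not use the graph and makes $O((\rho+L)/\xi^2)$ further pulls, all in $S$. With probability at least $1-3e^{-L}$, it returns an arm whose mean is at least $\max_{i\in S}\mu_i-3\xi$.*

## 3 RELATED WORK

Caron et al. (2012) introduced UCB-N and bounded its regret through clique coverings, with a constant term linear in $K$. Hu et al. (2019) obtained constant terms logarithmic in the degrees for UCB-NE and TS-N. Lykouris et al. (2020) replaced clique coverings by independent sets for UCB-N and TS-N, and Mehta (2023) sharpened their logarithmic factors.

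Cohen et al. (2016) studied hidden, time-varying graphs. They showed that with stochastic rewards, a learner can nearly match the optimal regret for the worst graphs of a given independence number. We instead compare with the optimal regret for the particular graph being played, which can be far smaller.

Algorithms that take the graph as input can exploit dominating sets and covering programs (Buccapatnam et al., 2014; Marinov et al., 2022). For adversarial rewards and a known graph, Kocák and Carpentier (2023) determined the minimax regret at every horizon up to logarithmic factors. Our Lemma 3 is a standard change-of-measure bound of the kind used in these papers. Chen et al. (2024) found the exact order of the minimax regret for disjoint cliques, including the logarithms of the clique sizes. Our Lemma 4 extracts a logarithm of this kind from arbitrary overlapping neighborhoods. To our knowledge, the cost of not knowing a fixed undirected graph had not been determined.

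Our closest technical sources concern online set cover. The subroutine Cover adapts the LearnOrCover algorithm of Gupta, Kehne and Levin (2021). We use their potential, which adds a KL divergence to the logarithm of the amount left uncovered. Our version has soft coverage, two price levels and a large multiplier. Large multipliers have appeared in other reweighting schemes (Assadi et al., 2019).

Set systems containing all small subsets are known to give lower bounds of the form $\log m/\log\log m$ for online set cover with $m$ sets (Alon et al., 2009; Gupta et al., 2021), and our decoys borrow that idea. In our setting the learner chooses its own queries, may query both sets and elements, and knows all degrees. Borgs et al. (2012) studied the related task of finding dominating sets from local information.

## 4 THE DECOY GRAPH

### 4.1 CONSTRUCTION

Let $k$ be the largest integer with $k^{5k}\le K^{1/10}$. Then $k\asymp\ln K/\ln\ln K$ and $\ln K\asymp k\ln k$. Fix an integer $1\le m\le K^{9/10}$. The graph has $m$ groups, each containing the following arms.

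- There are $k^4$ **leaves**, divided into $k^2$ cells of size $k^2$.
- Each cell has one **hub**, adjacent to the leaves of that cell.
- Each $k$-element set of the group's leaves has $k^6$ **decoys**, adjacent to those $k$ leaves.
- Each decoy has $k^2-k$ **pads** of its own, adjacent to it.

A group has at most $k^4+k^2+k^{4k+8}\le k^{5k}$ arms, so the groups use at most $K$ arms. The remaining arms are spare pads and belong to no group.

Hubs and decoys are called **connectors**. All connectors in the graph form one clique, and all pads form another. There are no further edges.

All leaves have the same degree. So do all connectors, because each has exactly $k^2$ neighbors outside the connector clique. Let $\gamma=mk^2$ be the number of hubs. The hubs and one pad dominate the graph, and no arm observes more than $k^2$ leaves. Hence the domination number is $\gamma$ or $\gamma+1$.

### 4.2 REGRET ANALYSIS

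**Theorem 1.** *Let $G$ be the decoy graph with $K\ge K_0$ and $1\le m\le K^{9/10}$. For all $\Delta\in(0,1/8]$ and $T\ge\gamma k$,*

$$R^*(G,\Delta,T)\lesssim\frac{\gamma\ln(T/\gamma)}{\Delta^2},\qquad R^{\deg}(G,\Delta,T)\ge\frac{\gamma k}{600}.$$

We make three remarks. First, the logarithm of every degree in this graph is of order $\ln K$. A degree-informed learner thus pays nearly the logarithm of the degree for each hub, while the informed bound has no such term.

Second, at $T=\gamma k$ and constant $\Delta$, the ratio is at least of order $k/\ln k\asymp F$. As $m$ varies, this horizon ranges from polylogarithmic in $K$ to about $K^{9/10}$.

Third, a separation survives without any gap assumption. At $T=\gamma k$, taking $\xi=(\ln k/k)^{1/3}$ in (1) below gives $R^*(G,0,T)\lesssim T(\ln k/k)^{1/3}=o(T)$, whereas $R^{\deg}(G,0,T)\ge T/600$.

**Notation and definitions.** We draw a random copy of $G$ by making two independent choices in each group, independently across groups.

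- The division $\Pi$ of the leaves into $k^2$ numbered cells of equal size is uniform.
- The assignment $\sigma$ of the group's connector labels to its connectors, and of its pad labels to its pads, is uniform.

Here a hub is identified by its cell number, a decoy by its leaf set and copy number, and a pad by its decoy and pad number. The system of decoys is invariant under permutations of the leaves. Every outcome is therefore isomorphic to $G$ and preserves all degrees.

A *query* is a pull or a look-up. The *null run* is the run of the learner in which every reward equals 0. Let $q=\lfloor k^3/20\rfloor$.

**Lemma 2.** *Fix a degree-informed learner and a group. In the null run, the probability that one of the first $q$ queries to this group is a hub is at most $1/10$.*

*Proof of Lemma 2.* Condition on the learner's random bits and on all other groups. We record more than the learner sees. When a leaf is queried, we also record its cell number. When a decoy or one of its pads is queried, we record the identity of the decoy, its label, and the labels of its pads. We call such a decoy *exposed*.

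Consider a record of fewer than $q$ queries to the group, none of them a hub. Let $Q$ be the set of queried leaves, and let the *trace* of a connector be its set of neighbors in $Q$. The trace of every connector is determined by the recorded cell numbers. Hence the record occurs exactly when both of the following hold.

1. $\Pi$ gives the leaves of $Q$ their recorded cell numbers.
2. $\sigma$ agrees with the record on the exposed decoys and their pads, and it sends each connector label to a connector with the trace observed for that label.

The first condition involves only $\Pi$ and the second only $\sigma$. Given the record, each is therefore uniform subject to its own condition. In particular, an unexposed connector label is equally likely to be any unexposed connector with its trace.

Say that the group *fails* when a hub is queried or when some cell contains more than $k$ queried leaves. We bound the probability of each kind of first failure within $q$ queries.

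A newly queried leaf lies in a given cell with conditional probability at most $k^2/(k^4-q)\le2/k^2$. An overfull cell therefore occurs first with probability at most

$$k^2\binom qk\Big(\frac2{k^2}\Big)^k\le k^2\Big(\frac e{10}\Big)^k.$$

Before failure, every trace has at most $k$ elements, so it can be extended to a $k$-set using unqueried leaves. At least $k^6$ decoys therefore have that trace, and at most $q$ of them are exposed. Each query is thus a hub with conditional probability at most $k^2/(k^6-q)\le2/k^4$.

The total failure probability is at most $k^2(e/10)^k+2q/k^4$, which is at most $1/10$ for large $k$. $\square$

*Proof of Theorem 1.* **The informed learner.** Let $L=\ln(T/\gamma)\ge\ln k$ and $\xi\in(0,1]$. Pull every hub $\lceil4L/\xi^2\rceil$ times. Pull one connector and one pad $\lceil(\ln K+2L)/\xi^2\rceil$ times each. There are $\gamma k^2$ leaves, so

$$\sum_{i\in V}e^{-\xi^2O_i}\le\gamma k^2e^{-4L}+e^{-2L}\le(\gamma+1)e^{-2L}.$$

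Run $\mathrm{Select}(V,\xi,\gamma+1,L)$ and play its output until the end. Since $\ln K\lesssim\gamma$ and $Te^{-L}=\gamma$, the regret on $\mathcal I_\Delta$ is at most

$$O(\gamma L/\xi^2)+3\gamma+3\xi T\cdot\mathbb 1\{3\xi\ge\Delta\}.\tag{1}$$

Taking $\xi=\Delta/4$ proves the first claim.

**Degree-informed learners.** Draw the random copy above. Independently, choose a uniform leaf $i^*$. Give it reward 1 and give all other arms reward 0. This instance lies in $\mathcal I_\Delta$. The actual run agrees with the null run until a pull observes $i^*$.

Consider the first $\tau=\lfloor mk^3/400\rfloor$ rounds of the null run. They contain at most $2\tau$ queries, so at most $m/10$ groups receive more than $q$ queries. By Lemma 2, the expected number of other groups in which a hub is queried is at most $m/10$. In each remaining group, at most $kq\le k^4/20$ leaves are observed.

The expected fraction of observed leaves is therefore at most $1/10+1/10+1/20=1/4$. The null run is independent of $i^*$. So with probability at least $3/4$, arm $i^*$ is neither observed nor pulled in the first $\tau$ rounds. The average regret is at least $3\tau/4\ge\gamma k/600$, and some copy and some choice of $i^*$ attain this value. $\square$

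## 5 BLIND-COVER

### 5.1 ALGORITHM

Set

$$\beta=(\ln K)^{1/16},\qquad\kappa=(\ln K)^{1/8},\qquad h=(\ln K)^{1/2}.$$

Algorithm 1 collects observations of a set $S$ of candidate arms. It relies on the symmetry of the graph: pulling a poorly observed arm $i$ reveals every arm that could have observed $i$, and those arms gain weight. Arms outside $S$ may be expensive, so they are tried only at a rate $\varepsilon$ set by the main algorithm. Cover never looks at reward values when choosing its pulls.

**Algorithm 1** $\mathrm{Cover}(S,\xi,z)$

1. Let $x$ be uniform on $S$ and $x'$ be uniform on $V$.
2. While $Z:=\sum_{i\in S}e^{-\xi^2O_i}>z$:
   - Set $p_i=e^{-\xi^2O_i}/Z$ for $i\in S$. Draw $i\sim p$, $j\sim x$ and $j'\sim x'$ independently.
   - Pull $i$ and $j$. With probability $\varepsilon$, also pull $j'$. Update all counts and averages.
   - Multiply $x$ and $x'$ by $\beta$ on $N_i$, and normalize both.

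Algorithm 2 makes successive *attempts*, each with a guess $r$ for $R^*$. Within an attempt, $\eta$ is the current bound on the gaps of the candidates.

**Algorithm 2** Blind-Cover

For $r=1,2,4,\dots$, set

$$\varepsilon=\max\{\Delta,\kappa r/T\},\qquad L=\ln(T\varepsilon/r),\qquad\rho=r\varepsilon,$$

and do the following.

1. If $\varepsilon>1/8$, play arbitrarily until the end. Otherwise, if $r>K$, pull every arm once and then follow an informed learner for the revealed graph with worst-case regret at most $2R^*$.
2. Set $S=V$ and $\eta=1$. While $\eta>\kappa\varepsilon$:
   - Reset the counts and averages, and run $\mathrm{Cover}(S,\eta/8,T^{-2})$.
   - Keep in $S$ only the arms with $\hat\mu_i\ge\max_{j\in S}\hat\mu_j-\eta/4$, and then halve $\eta$.
3. Reset the counts and averages. Run $\mathrm{Cover}(S,\varepsilon/4,\rho e^h)$. Keeping the observations, run $\mathrm{Cover}(S,\varepsilon/4,\rho e^{-2L})$.
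4. Run $\mathrm{Select}(S,\varepsilon/4,\rho,L)$.
5. Play the selected arm until the end.

In Steps 2–4, a pull is *charged* $\eta$ if the arm is in $S$ and 1 otherwise. As soon as the charges of the attempt exceed $C_1Fr$, abandon it and move to the next $r$. The universal constant $C_1$ is fixed in the proof.

### 5.2 REGRET ANALYSIS

**Theorem 2.** *Let $G$ be any non-complete undirected graph on $K\ge K_0$ arms, let $\Delta\in[0,1/8]$, and let $T\ge1$. On every instance in $\mathcal I_\Delta$, the regret of Blind-Cover is*

$$O\Big(\frac{\ln K}{(\ln\ln K)^2}\Big)\cdot R^*(G,\Delta,T).$$

**Corollary 1.** *For $K\ge K_0$, with the supremum taken over undirected graphs on $K$ arms, $\Delta\in[0,1/8]$ and $T\ge1$,*

$$\sup_{G,\Delta,T}\frac{R^{\deg}(G,\Delta,T)}{R^*(G,\Delta,T)}\asymp\frac{\ln K}{(\ln\ln K)^2}.$$

*Proof of Corollary 1.* For the lower bound, use Theorem 1 with $\Delta=1/8$ and $T=\gamma k$. For the upper bound, the ratio is 1 on complete graphs. On other graphs use Theorem 2, noting that a blind learner is degree-informed and that relabeling does not change $R^*$. $\square$

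Theorem 2 can be much stronger than bounds based on clique coverings or independent sets. On a star with equal gaps $\Delta$, those bounds are linear in $K$, while $R^*\lesssim\ln(KT)/\Delta^2$ because one can pull the center. On the other hand, Theorem 2 compares worst cases over $\mathcal I_\Delta$, and it does not improve the bounds of Hu et al. (2019) on every instance. The case $\Delta=0$ covers the usual minimax regret.

The proof needs no formula for $R^*$. We show instead that if some informed learner has regret at most $r$, then every distribution on the candidates has a neighborhood of substantial mass. Cover then learns to pull the arms with such neighborhoods.

**Notation and definitions.** In Lemmas 3, 4 and 6, the graph is not complete, and we consider an attempt with $r>R^*(G,\Delta,T)$ that passes Step 1. Thus $\varepsilon\le1/8$ and $1\le r\le K$. Since $K_0$ is large,

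$$L\ge\ln\kappa=\tfrac18\ln\ln K\ge88.$$

For a distribution $p$ on a nonempty set $S\subseteq V$, define its *load* as

$$v_S(p)=\max\Big\{\max_{j\in S}p(N_j),\ \varepsilon\max_{j\in V}p(N_j)\Big\}\le1.$$

**Lemma 3.** *For all $S$ and $p$, we have $v_S(p)\ge L/(88\rho)$. In particular, $\rho\ge L/88\ge1$.*

The next lemma says that the load is larger when $p$ is spread thinly. Otherwise an informed learner could not find a good arm hidden according to $p$.

**Lemma 4.** *If $\max_ip_i\le e^{-h}/\rho$, then $v_S(p)\ge h/(1000\rho)$.*

**Lemma 5.** *Let $\xi\le1$ and $D\ge1$. Suppose that $\mathrm{Cover}(S,\xi,z)$ starts with $Z\le ze^D$, and that $v_S(p)\ge g>0$ for every distribution $p$ on $S$ with $\max_ip_i\le1/z$. Then its expected number of iterations is at most*

$$\frac{2\ln K+16\beta D/\xi^2}{g\ln\beta}.$$

*Proof of Lemma 5.* We may assume that at least one iteration occurs. Every distribution $p$ used by Cover lies in the compact convex set $\mathcal P=\{p:\max_ip_i\le1/z\}$.

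The load is a maximum of finitely many nonnegative linear functions of $p$. By the minimax theorem, some mixture of these functions is at least $g$ on all of $\mathcal P$. Increase each of the two parts of this mixture to a probability vector, obtaining $u$ on $S$ and $u'$ on $V$. Since the graph is undirected,

$$\sum_ip_i\big(u(N_i)+\varepsilon u'(N_i)\big)=\sum_j(u_j+\varepsilon u'_j)\,p(N_j)\ge g\qquad\text{for all }p\in\mathcal P.\tag{2}$$

Let $\Phi=\mathrm{KL}(u\|x)+\varepsilon\,\mathrm{KL}(u'\|x')$. It is nonnegative and starts at no more than $2\ln K$. Condition on the history before an iteration, and put

$$a=\sum_ip_i\big(x(N_i)+\varepsilon x'(N_i)\big)=\sum_j(x_j+\varepsilon x'_j)\,p(N_j).$$

When $i$ is drawn, $\mathrm{KL}(u\|x)$ changes by

$$-u(N_i)\ln\beta+\ln\big(1+(\beta-1)x(N_i)\big),$$

and likewise for $\mathrm{KL}(u'\|x')$. By (2), the expected change in $\Phi$ is at most $-g\ln\beta+\beta a$.

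The pull of $j$ alone would multiply $Z$ by

$$1-(1-e^{-\xi^2})p(N_j)\le\exp\big(-\xi^2p(N_j)/2\big),$$

and the same holds for $j'$ when it is pulled. Further pulls only decrease $Z$. The drop in $\ln Z$ is therefore at least the average of these two separate drops, and its expectation is at least $\xi^2a/4$.

It follows that $\Phi+(4\beta/\xi^2)\ln Z$ falls by at least $g\ln\beta$ per iteration in conditional expectation. One iteration lowers $\ln Z$ by at most 3, so the total drop in $\ln Z$ is at most $D+3\le4D$. Summing over the first $n$ iterations, or until Cover stops, and letting $n\to\infty$ proves the claim. $\square$

**Lemma 6.** *If the attempt were never abandoned or cut off by the horizon, its expected total charge would be $O(Fr)$.*

*Proof of Lemma 6.* We always have $\eta\ge\varepsilon$, so each iteration of Cover has conditional expected charge at most $2\eta+\varepsilon\le3\eta$. Since $\rho\ge1$, we have $1/\varepsilon\le r\le K$. Hence $T=e^Lr/\varepsilon\le e^LK^2$. The following bounds hold whatever the set $S$ is.

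*Step 2.* Apply Lemmas 3 and 5 with $g=L/(88\rho)$ and $D=\ln K+2\ln T\lesssim L\ln K$. A call has $O(\rho\beta\ln K/\eta^2)$ iterations in expectation, so its expected charge is $O(\rho\beta\ln K/\eta)$. Summing over the dyadic values $\eta>\kappa\varepsilon$ gives

$$O(r\beta\ln K/\kappa)=O\big(r(\ln K)^{15/16}\big).$$

*First call in Step 3.* From now on $\eta\le\min\{1,\kappa\varepsilon\}$. Apply Lemmas 4 and 5 with $g=h/(1000\rho)$ and $D=\ln K$. The expected charge is at most of order

$$\kappa\varepsilon\cdot\frac{\rho\beta\ln K}{h\varepsilon^2}=r(\ln K)^{11/16}.$$

*Second call in Step 3.* Apply Lemmas 3 and 5 with $D=h+2L\lesssim hL$. The expected number of iterations is at most of order

$$\frac{\rho\ln K}{L\ln\beta}+\frac{\rho\beta h}{\varepsilon^2}.\tag{3}$$

For the first term, use $\eta\le1$ and $\rho\le r$. Both $L$ and $\ln\beta$ are at least of order $\ln\ln K$, so this term contributes a charge of $O(Fr)$. For the second term, use $\eta\le\kappa\varepsilon$. It contributes $O(r\kappa\beta h)=O(r(\ln K)^{11/16})$.

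*Step 4.* By Lemma 1 and $L\lesssim\rho$, the charge is $O(\kappa\varepsilon\rho/\varepsilon^2)=O(\kappa r)$.

Each of these contributions is $O(Fr)$. $\square$

Only the first term of (3) reaches the order $Fr$. It is the cost of learning which arms are worth pulling, the same cost that the decoys impose in Theorem 1.

*Proof of Theorem 2.* Let $C_1$ be four times the constant in Lemma 6. By Markov's inequality, an attempt with $r>R^*$ is abandoned with conditional probability at most $1/4$. The first guess above $R^*$ is at most $2R^*$, because $R^*\ge1/2$. Therefore

$$\sum_rr\cdot\mathbb P(\text{attempt }r\text{ is started})\lesssim R^*.\tag{4}$$

To define the events below, imagine that an interrupted subroutine is completed with fresh samples. Call a run of Cover in Step 2 *accurate* if it ends with $|\hat\mu_i-\mu_i|\le\eta/8$ for all $i\in S$. Its pulls do not depend on its rewards. By Hoeffding's inequality and its stopping rule, it is inaccurate with conditional probability at most $2T^{-2}$. At most $T$ such runs start within the horizon, so the event that one of them is inaccurate contributes at most 2 to the regret.

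Outside this event, the best arm stays in $S$ and every arm in $S$ has gap at most $\eta$. Each charge then bounds the regret of its pull. We bound the remaining contributions of attempt $r$, given that it starts.

- *Step 1.* If $\varepsilon>1/8$, then $T<8\kappa r$. If $r>K$, the regret is at most $r+2R^*$. Either exit is taken at most once.
- *Steps 2–4.* The regret is at most $C_1Fr+1$.
- *Step 5, when Select succeeds.* The selected arm has gap at most $3\varepsilon/4$. If $\varepsilon=\Delta$, it is the best arm. Otherwise the regret is at most $T\varepsilon=\kappa r$.
- *Step 5, when Select fails.* By Lemma 1, the expected contribution is at most $3e^{-L}T\kappa\varepsilon=3\kappa r$.

Attempt $r$ thus contributes $O(Fr)$, apart from a single term $2R^*$. Summing with (4) proves the theorem. $\square$

## 6 CONCLUSION AND OPEN PROBLEMS

A learner with the information available to UCB-NE, together with $T$ and $\Delta$, can come within a factor $O(\ln K/(\ln\ln K)^2)$ of the informed worst-case regret on every undirected graph. On some graphs it cannot do better. On non-complete graphs the same factor is achievable without the degrees, so in this worst-case sense the degrees are worth only a constant factor.

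We have determined the largest ratio over all parameters. Its dependence on each fixed pair $(\Delta,T)$ remains open. For $\Delta=0$, our results place the largest ratio between the orders $F^{1/3}$ and $F$.

Blind-Cover uses $T$ and $\Delta$, and its fallback for $r>K$ calls a near-optimal informed learner that we do not know how to compute efficiently. We do not know whether an efficient algorithm that needs neither parameter has the same guarantee. The constants in both theorems are very large, and we make no claim about practical problem sizes.

## A Deferred proofs

### A.1 Proof of Lemma 1

We use Median Elimination (Even-Dar et al., 2006). Given $n$ arms with rewards in $[0,1]$, an accuracy $\xi$ and $\delta\le1/e$, it makes $O(n\ln(1/\delta)/\xi^2)$ pulls. With probability at least $1-\delta$, it returns an arm whose mean is within $\xi$ of the best of the $n$.

Let $s=\lceil\rho e^{-L}\rceil$. Form a shortlist from all arms of $S$ with $\xi^2O_i<L$, together with the $s$ remaining arms of largest average, or all remaining arms if there are fewer. By the hypothesis, there are at most $\rho e^{-L}$ arms of the first kind. Select runs Median Elimination on the shortlist with $\delta=e^{-L}$. The number of pulls is

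$$O\big((2\rho e^{-L}+1)L/\xi^2\big)=O\big((\rho+L)/\xi^2\big).$$

Condition on the earlier pulls. By Hoeffding's inequality, the expected number of observed arms in $S$ with $\hat\mu_i>\mu_i+\xi$ is at most $\rho e^{-2L}$. By Markov's inequality, there are fewer than $s$ of them with probability at least $1-e^{-L}$.

Let $b$ be a best arm of $S$. If $\xi^2O_b<L$, then $b$ is on the shortlist. Otherwise $\hat\mu_b\ge\mu_b-\xi$ with probability at least $1-e^{-L}$. On these two events, if $b$ is not on the shortlist, then $s$ listed arms have averages at least $\mu_b-\xi$. One of them has mean at least $\mu_b-2\xi$. A union bound with the failure of Median Elimination completes the proof. $\square$

### A.2 Proof of Lemma 3

In this proof and the next, fix an informed learner with regret at most $r$ on all of $\mathcal I_\Delta$. Such a learner exists because $r>R^*$. All rewards are Bernoulli, $d$ denotes the Bernoulli KL divergence, and $O_i(t)$ counts the observations of $i$ in the first $t$ rounds.

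Write $v=v_S(p)$. Put $c_j=\varepsilon$ for $j\in S$ and $c_j=1/2$ for $j\notin S$. The definition of the load gives

$$p(N_j)\le b_j:=2vc_j/\varepsilon\quad\text{and}\quad b_j\ge2v\qquad\text{for all }j\in V.\tag{5}$$

First suppose that $v\le1/2$. Choose any $a\in S$. In instance $P$, arm $a$ has mean $1/2+\varepsilon$, the other arms of $S$ have mean $1/2$, and all remaining arms have mean 0. Every $j\ne a$ has gap at least $c_j$, so by (5),

$$\sum_{i\in S\setminus N_a}p_i\,\mathbb E_PO_i(T)\le2vr/\varepsilon.$$

Since $p(S\setminus N_a)\ge1/2$, some $i\in S\setminus N_a$ has $\mathbb E_PO_i(T)\le4vr/\varepsilon$.

Obtain $P'$ from $P$ by raising the mean of $i$ to $1/2+2\varepsilon$. Both instances lie in $\mathcal I_\Delta$. As $d(1/2,1/2+2\varepsilon)\le11\varepsilon^2$, the chain rule bounds the divergence between the two laws of the history by $\mathrm{KL}(P\|P')\le44v\rho$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Let $E$ be the event that $a$ is pulled at most $T/2$ times. Adding the two regrets gives

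$$2r\ge\frac{T\varepsilon}4e^{-44v\rho}.$$

Hence $44v\rho\ge L-\ln8\ge L/2$, as required.

Now suppose that $v>1/2$. The graph has two nonadjacent arms. The uniform distribution on this pair, with $S$ equal to the pair, has load $1/2$. The first case gives $1/2\ge L/(88\rho)$, so $v\ge L/(88\rho)$ as well. $\square$

### A.3 Proof of Lemma 4

Let $\theta=e^{h/2}$. Lemma 3 gives $v\ge1/\rho$, so $p_i\le v/\theta^2$ for all $i$.

Under $P_0$, the arms of $S$ have mean $1/2$ and the others have mean 0. For $i\in S$, instance $P_i\in\mathcal I_\Delta$ raises the mean of $i$ to $1/2+\varepsilon$. We regard the learner's random bits as drawn at time 0.

Let $M_i(t)$ be the likelihood ratio of $P_i$ to $P_0$ after $t$ rounds. Each observation of $i$ multiplies it by $1\pm2\varepsilon$. Let $\sigma_i$ be the first time it is at least $\theta$, and put $\tilde M_i(t)=M_i(t\wedge\sigma_i)\le2\theta$. Hitting times are infinite if they do not occur by round $T$.

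**The likelihood ratio of the good arm must become large.** Let $\tau$ be the first round with $\sum_{t\le\tau}c_{I_t}\ge8r$. We have $\tau\le T$ because $T\varepsilon\ge8r$, and the sum at time $\tau$ is at most $9r$. Let $E_i$ be the event that pulls of $i$ account for more than half of this sum. These events are disjoint.

Under $P_i$, the gaps of the pulled arms sum to at least $4r$ outside $E_i$. Thus $P_i(E_i)\ge3/4$. Changing measure at time $\tau$ gives

$$\sum_ip_iP_i(E_i,\ \sigma_i>\tau)\le\theta\sum_ip_iP_0(E_i)\le1/\theta.$$

Therefore

$$\sum_ip_iP_i(\sigma_i\le\tau)\ge3/4-1/\theta.\tag{6}$$

**No neighborhood collects much likelihood.** Put

$$Y_j(t)=\sum_{i\in N_j\cap S}p_i\tilde M_i(t),$$

and let $\zeta$ be the first time that $Y_j\ge3b_j$ for some $j\in V$. The rewards of different arms are independent given the past and the pull. Hence

$$W_j(t)=\prod_{i\in N_j\cap S}\Big(1+\frac\theta{b_j}\,p_i\tilde M_i(t)\Big)$$

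is a nonnegative martingale under $P_0$.

By (5), $W_j(0)\le e^\theta$ and each term $\theta p_i\tilde M_i/b_j$ lies in $[0,1]$. Since $1+w\ge2^w$ on $[0,1]$, we have $W_j\ge8^\theta$ whenever $Y_j\ge3b_j$. The maximal inequality for nonnegative martingales and a union bound give

$$P_0(\zeta\le T)\le K(e/8)^\theta\le Ke^{-\theta}.$$

Let $\tau_i=\min\{\tau,\zeta,\sigma_i\}$. Since $M_i(\tau_i)\le2\theta$, we have $P_i(\tau_i=\zeta)\le2\theta Ke^{-\theta}$. This tends to 0 as $K$ grows, because $K=e^{h^2}$ and $\theta=e^{h/2}$. Together with (6), for $K\ge K_0$,

$$\sum_ip_iP_i\big(M_i(\tau_i)\ge\theta\big)\ge1/2.\tag{7}$$

**Comparing information with observations.** The event $\{t\le\tau_i,\ i\in N_{I_t}\}$ is determined before the rewards of round $t$ are seen. Changing measure round by round gives

$$\sum_ip_i\,\mathbb E_iO_i(\tau_i)\le\mathbb E_0\sum_{t\le\tau\wedge\zeta}Y_{I_t}(t-1)\le3\,\mathbb E_0\sum_{t\le\tau}b_{I_t}\le\frac{54vr}\varepsilon.\tag{8}$$

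By optional stopping,

$$\mathbb E_i\ln M_i(\tau_i)=d(1/2+\varepsilon,1/2)\,\mathbb E_iO_i(\tau_i)\le4\varepsilon^2\,\mathbb E_iO_i(\tau_i).$$

On the other hand, $w\ln w\ge-1$ for $w>0$, so

$$\mathbb E_i\ln M_i(\tau_i)=\mathbb E_0\big[M_i(\tau_i)\ln M_i(\tau_i)\big]\ge\frac h2\,P_i\big(M_i(\tau_i)\ge\theta\big)-1.$$

Average these two inequalities over $i\sim p$ and apply (7) and (8). This gives $h/4-1\le216v\rho$. For $K\ge K_0$ it follows that $v\ge h/(1000\rho)$. $\square$
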